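# Exactly 47 of 64 Input/Output Rule Sets Have Schematic Embeddings into the Modal Logic K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farjami introduced a family of input/output systems over Boolean algebras and embedded several of them into higher-order logic without passing through modal logic. This article determines how far the modal route can be extended, for translations that turn each norm into an instance of one fixed formula. It considers the 64 sets of the rules SI, WO, AND, OR, T and CT over classical propositional logic, with replacement of equivalents. Of these, 39 embed into K with least modal depth one, and 8 with least depth two. The other 17 do not embed at any depth, even with several modalities that may be serial, reflexive or symmetric. Farjami's reusable system needs depth two, and a Ramsey argument shows that his system with WO and CT is among the 17.

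## 1. Introduction

Makinson and van der Torre [2] introduced input/output (I/O) logic for reasoning with conditional norms, and translated two of their four systems into modal logic. Benzmüller et al. [4] used these translations to bring I/O logic into higher-order logic (HOL), the metalogic of the LogiKEy framework [3]. Ciabattoni and Rozplokhas [5] later found embeddings without nested modalities for all four systems.

Farjami [1] studied a larger family of systems, obtained by dropping rules or adding plain transitivity, and embedded several of them directly into HOL. He also compared the systems with and without the AND rule to box and diamond. This raises the question whether the target of his embedding can be lowered from HOL to the modal logic K, and for which systems.

This article answers the question for every combination of the six rules. It considers schematic embeddings, which translate each norm by substitution into a fixed formula. Seventeen of Farjami's systems allow replacement of equivalents on both sides of a norm. Fifteen of these embed into K with modal depth one. The reusable system $derive_3$ needs depth two. The system $derive^{CT}_{II}$ has no schematic embedding into K, KD, KT or KB at any depth, although it has one when a reflexive and transitive modality is added to several K modalities.

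Section 2 defines embeddings and states the classification. Section 3 gives the embeddings and shows that their depth is optimal. Section 4 treats the systems without an embedding. Sections 5 and 6 contain related work and the conclusion. The proofs for Sections 2 and 3 are in Appendix A, and those for Section 4 are in Appendices B and C.

## 2. Input/output systems and modal embeddings

**Definition 1 (Proof system).** A *rule set* is a subset $\mathsf R$ of the following rules:

$$\mathrm{SI}\ \frac{(a,x)\quad b\le a}{(b,x)}\qquad \mathrm{WO}\ \frac{(a,x)\quad x\le y}{(a,y)}\qquad \mathrm{AND}\ \frac{(a,x)\quad(a,y)}{(a,x\wedge y)}$$

$$\mathrm{OR}\ \frac{(a,x)\quad(b,x)}{(a\vee b,x)}\qquad \mathrm{T}\ \frac{(a,x)\quad(x,y)}{(a,y)}\qquad \mathrm{CT}\ \frac{(a,x)\quad(a\wedge x,y)}{(a,y)}$$

A *norm* is a pair of elements of a Boolean algebra, called its *body* and *head*. For a set $N$ of norms, $derive_{\mathsf R}(N)$ is the least relation that includes $N$ and is closed under $\mathsf R$.

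Classical formulas over an infinite set $X$ of variables are read in their Lindenbaum algebra. The rules EQI and EQO of [1], which replace equivalent bodies and heads, are therefore always present. As in [1], there are no axioms. The collection of rule sets $\mathsf R$ with $\mathsf R_1\subseteq\mathsf R\subseteq\mathsf R_2$ is written $[\mathsf R_1,\mathsf R_2]$.

**Definition 2 (Embedding).** Consider a modal language with finitely many modalities and with *auxiliary letters* outside $X$. Let $\mathcal F$ be a class of Kripke frames. An *embedding* of $\mathsf R$ over $\mathcal F$ is a pair of formulas $\tau(p,q)$, $\sigma(p,q)$, whose other letters are auxiliary, such that for every finite set $N$ of pairs of classical formulas and all classical formulas $a,x$,

$$(a,x)\in derive_{\mathsf R}(N)\quad\text{iff}\quad \bigwedge_{(b,y)\in N}\tau(b,y)\to\sigma(a,x)\ \text{ is valid on }\mathcal F.$$

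Its *depth* is the larger of the modal depths of $\tau$ and $\sigma$. It is an embedding *into K* if $\mathcal F$ is the class of all frames.

A *DTB-class* is obtained by imposing on each accessibility relation some, possibly none, of seriality, reflexivity and symmetry. These classes give the logics K, KD, KT, KB, KDB, KTB and their fusions.

**Theorem 1 (Classification).**

(a) *The following 17 rule sets have no embedding over any DTB-class:*

- *the 4 sets in* $[\{CT\},\{WO,T,CT\}]$;
- *the 8 sets in* $[\{OR,CT\},\{WO,AND,OR,T,CT\}]$;
- *the 4 sets in* $[\{AND,OR,T\},\{SI,WO,AND,OR,T\}]$;
- *the set* $\{AND,OR\}$.

(b) *The following 8 rule sets embed into K with depth two, and have no embedding of smaller depth over any class of frames:*

$$\{T\},\quad \{SI,T\},\quad \{WO,T\},\quad \{SI,WO,T\},$$
$$\{AND,T\},\quad \{OR,T\},\quad \{AND,CT\},\quad \{AND,T,CT\}.$$

(c) *The other 39 rule sets embed into K with depth one, and have no embedding of depth zero.*

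Theorem 1 combines Theorems 2–5 below. Their proofs work over finite Boolean algebras.

**Definition 3 (Problem and countermodel).** A *problem* consists of a finite nonempty set $\Omega$ of *points*, a set $N$ of pairs of subsets of $\Omega$, and one further pair $(a,x)$, its *goal*. It is *derivable* if $(a,x)\in derive_{\mathsf R}(N)$ in the power set of $\Omega$.

An *$\Omega$-model* is a frame with a valuation of the auxiliary letters and a *label* $\lambda(w)\in\Omega$ for each world $w$. A set $b\subseteq\Omega$ is true at $w$ if $\lambda(w)\in b$. A *countermodel* to the problem is an $\Omega$-model on a frame in $\mathcal F$ with a world, its *root*, at which $\sigma(a,x)$ is false and $\tau(b,y)$ is true for all $(b,y)\in N$.

**Lemma 1.** *A pair $(\tau,\sigma)$ is an embedding if and only if the problems with a countermodel are exactly the non-derivable problems.*

The map $(a,x)\mapsto(\neg x,\neg a)$ exchanges SI with WO, exchanges AND with OR, and preserves T. Thus each rule set without CT has a *dual*. Substituting $\neg q,\neg p$ for $p,q$ turns an embedding of a rule set into an embedding of its dual, with the same depth.

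## 3. Embeddable systems: depth one and depth two

At a world of an $\Omega$-model, a formula $\varphi(q)$ *defines* the family of sets $y\subseteq\Omega$ for which $\varphi(y)$ is true. For $S\subseteq\{WO,AND\}$, a family is *$S$-closed* if it is upward-closed when $WO\in S$, and closed under binary meets when $AND\in S$. The upward closure of a family $H$ is written $Up(H)$.

**Definition 4 (Output tests).** Let $e$ be an auxiliary letter. The formulas $O_S$ and $F_S$ are as follows:

| $S$ | $O_S(q)$ | $F_S(q)$ |
|---|---|---|
| $\emptyset$ | $\Diamond_1q\vee\Diamond_2\neg q$ | $\Box_0O_S(q)$ |
| $\{WO\}$ | $\Diamond_1q$ | $\Box_0O_S(q)$ |
| $\{AND\}$ | $(e\wedge\Box_1q)\vee\Diamond_2\neg q$ | $\Box_0O_S(q)$ |
| $\{WO,AND\}$ | $e\wedge\Box_1q$ | $O_S(q)$ |

**Lemma 2.** *The formulas $O_S$ and $F_S$ define only $S$-closed families. Conversely, let $H$ be $S$-closed.*

(a) *For each $x\notin H$, there is a tree model at whose root $O_S$ defines a family that includes $H$ and omits $x$.*

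(b) *There is a tree model at whose root $F_S$ defines $H$.*

*In both cases the label of the root is arbitrary.*

**Definition 5 (Translations).** Given $\mathsf R$, put $S=\mathsf R\cap\{WO,AND\}$ and $O=O_S$. Let $F$ be $F_{S\cup\{WO\}}$ if $SI\in\mathsf R$, and $F_S$ otherwise. Let $F'$ be a second copy of $F$. With an auxiliary letter $e'$, put

$$I(p)=\begin{cases}\Box_3p\wedge\Box_4\neg p&\text{if }SI,OR\notin\mathsf R,\\ \Box_3p&\text{if }SI\in\mathsf R,\ OR\notin\mathsf R,\\ e'\vee p&\text{if }SI,OR\in\mathsf R.\end{cases}$$

Rename symbols so that $O,F,F',I$ and the additional modality $\Box$ share no modality or auxiliary letter. The translation $\tau_{\mathsf R}$ is as follows:

| Row | Condition on $\mathsf R$ | $\tau_{\mathsf R}(p,q)$ |
|---|---|---|
| 1 | neither T nor CT; OR only together with SI | $I(p)\to O(q)$ |
| 2 | SI and CT | $I(p)\to I(q)\wedge O(q)$ |
| 3 | T, but neither OR nor CT | $I(p)\vee F(p)\to F(q)\wedge O(q)$ |
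| 4 | AND and CT, but none of SI, OR, T | $F(p)\wedge\Box\neg p\to F(q)\wedge O(q)$ |
| 5 | AND, T and CT, but neither SI nor OR | $(F(p)\wedge\Box\neg p)\vee F'(p)\to F(q)\wedge F'(q)\wedge O(q)$ |

**Theorem 2 (Soundness and completeness).** *For each rule set in the table, $\tau=\sigma=\tau_{\mathsf R}$ is an embedding into K. It can be rewritten with a single modality and the same depth.*

The five rows contain 12, 16, 8, 2 and 2 rule sets. Duality adds three sets to row 1 and four to row 3. These are the 47 rule sets outside Theorem 1(a). The translation has depth two exactly for the sets in Theorem 1(b), and depth one otherwise.

**Example 1.** The simple-minded system $derive_1$, with rules $\{SI,WO\}$, is translated by $\Box_3p\to\Diamond_1q$. Adding AND changes the translation to $\Box_3p\to e\wedge\Box_1q$. This makes Farjami's comparison with diamond and box exact. The reusable system $derive_3$, with rules $\{SI,WO,T\}$, is translated by

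$$\Box_3p\vee\Box_0\Diamond_5p\ \to\ \Box_0\Diamond_5q\wedge\Diamond_1q.$$

**Theorem 3 (Optimality).** *Over any class of frames, no rule set has an embedding of depth zero, and no rule set in Theorem 1(b) has an embedding of depth one.*

## 4. Non-embeddable systems

### 4.1. Cumulative transitivity without SI, AND and OR

**Definition 6 (Chain).** The *chain of height $m$* has the goal $(b_0,h_0)$ and the norms

$$(b_m,h_m),\qquad (b_{i-1},k_i),\quad (c_i,h_{i-1})\qquad(1\le i\le m).$$

Its points are the two-valued assignments to these letters that satisfy

$$(E_i)\qquad b_{i-1}\wedge k_i=b_i\quad\text{and}\quad b_i\wedge h_i=c_i\qquad(1\le i\le m).$$

Each letter denotes the set of points that make it true.

**Example 2.** The chain is derivable by CT alone. From $(b_i,h_i)$ and $(c_i,h_{i-1})$, CT gives $(b_i,h_{i-1})$. Together with $(b_{i-1},k_i)$, a second application gives $(b_{i-1},h_{i-1})$.

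Appendix B constructs a non-derivable problem made of many overlapping copies of the chain. Each copy violates some $E_i$, but the place of the violation depends on a comparison between different norms. A Ramsey argument turns any countermodel to this problem into a countermodel to the chain, provided $m$ is large compared with the modal depth.

**Theorem 4.** *No rule set in $[\{CT\},\{WO,T,CT\}]$ has an embedding over a DTB-class. In particular, this holds for $derive^{CT}_{II}$, whose rule set is $\{WO,CT\}$.*

### 4.2. Systems with large countermodels

The *restriction* of a problem to a nonempty set $\Omega'\subseteq\Omega$ is obtained by intersecting all its sets with $\Omega'$. Restriction is a Boolean homomorphism, so it preserves derivability.

**Lemma 3.** *If $\mathsf R$ has an embedding of depth $d$ over a DTB-class, then every non-derivable problem has a non-derivable restriction with $O((|N|+1)^d)$ points.*

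**Theorem 5.** *Let $\mathsf R$ be one of the 13 rule sets in Theorem 1(a) that contain OR. For each $n\ge1$ there is a non-derivable problem with $O(n^2)$ norms, all of whose non-derivable restrictions have at least $2^n$ points. Hence $\mathsf R$ has no embedding over a DTB-class.*

These results also bound the algebras needed in completeness theorems such as [1, Theorem 6], which quantifies over all Boolean algebras. For finite $N$, linearly many atoms suffice in Theorem 1(c), and quadratically many in Theorem 1(b). No polynomial bound holds for the rule sets of Theorem 5.

### 4.3. Other classes of frames

Some restriction on the frames in Theorem 1(a) is necessary, and transitivity cannot be added to the conditions allowed there.

**Theorem 6.**

(a) *Every rule set has an embedding of depth two over some class of frames.*

(b) *The system $derive^{CT}_{II}$ has an embedding over the frames with four relations of which the first is reflexive and transitive.*

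## 5. Related work

The closest results are the embeddings of Ciabattoni and Rozplokhas [5]. They treat the four systems of [2] and their causal variants, and use the shallow fragments of K, KD and their extensions by the axiom F. Apart from the treatment of the axiom $(\top,\top)$ and the choice of target logic, the corresponding four cases of Theorem 2 are due to them and, for the two systems with OR, to Makinson and van der Torre. Rows 1 and 2 follow the pattern of those translations. The author knows of no earlier lower bound on the depth of modal embeddings of I/O logics, and of no earlier proof that such an embedding fails to exist.

Straßer, Beirlaen and Van De Putte [6] characterized I/O logics by adaptive modal logics, and Lellmann [7] related them to conditional logics. Sun [8] examined the rules separately. De Domenico et al. [9] represented output operations as modal operators of slanted algebras. In that approach the modal axioms vary with the rule set, whereas here the target logic is fixed. Reductions that process a normative system as a whole, such as Steen's reduction to SAT [10], fall outside Definition 2 and are not excluded by Theorem 1.

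Several tools are borrowed. The formulas $F_S$ and the translation in Theorem 6(a) adapt the simulations of neighbourhood semantics by Gasquet and Herzig [11] and Kracht and Wolter [12]. Lemma 3 is the usual selection of witnesses for formulas of bounded depth; compare Halpern [13]. The proof of Theorem 4 uses the product Ramsey theorem [14]. Its method of hiding a defect in a shrinking interval is in the spirit of the game arguments of Ajtai and Fagin [15] and the lifting argument of Raz and McKenzie [16].

## 6. Conclusion

This article determined which of the 64 rule sets have a schematic embedding into K, and the least modal depth when one exists. For the systems of [1], the outcome is as follows:

| Systems | Least depth in K |
|---|---|
| $derive_0$, $derive_I$, $derive_{II}$, $derive_1$, $derive_2$ | 1 |
| $derive^{AND}_{II}$, $derive^{AND}_1$, $derive^{AND}_2$, $derive^{OR}_I$ | 1 |
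| $derive^{CT}_I$, $derive^{CT}_1$, $derive^{CT,AND}_1$ | 1 |
| $derive^{CT,OR}_I$, $derive^{CT,OR}_1$, $derive^{CT,OR,AND}_1$ | 1 |
| $derive_3$ | 2 |
| $derive^{CT}_{II}$ | no embedding |

The two remaining systems, $derive_R$ and $derive_L$, distinguish classically equivalent formulas, so they have no schematic embedding into a normal modal logic. The table shows that the direct approach of [1] reaches a system that cannot be obtained by schematic translation into K or KT, the logics used in [4].

## Appendix A

### Proof for Lemma 1

Boolean homomorphisms send derivations to derivations. For finite $Y\subseteq X$, the Lindenbaum algebra over $Y$ is the power set of $\{0,1\}^Y$. It is a retract of the algebra over $X$, by sending the other variables to $\bot$. Definition 2 therefore says that the condition of the lemma holds for all problems on sets of the form $\{0,1\}^Y$.

For an arbitrary $\Omega$, choose a surjection $\pi:\{0,1\}^Y\to\Omega$ with a section $\iota$. Taking preimages under $\pi$ turns a problem on $\Omega$ into one on $\{0,1\}^Y$, and taking preimages under $\iota$ turns it back. Both maps are homomorphisms, so the two problems agree on derivability. Composing the labelling with $\pi$ or $\iota$ transfers countermodels between them. ∎

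### Proof for Lemma 2

Closure is immediate for $O_S$, except when $S=\{AND\}$. In that case, suppose that $y$ and $z$ satisfy $O_S$. If either satisfies $\Diamond_2\neg q$, so does $y\wedge z$. Otherwise both satisfy $e\wedge\Box_1q$, and so does $y\wedge z$. Closure for $F_S$ follows because intersections of $S$-closed families are $S$-closed.

(a) Give the root one 2-successor labelled by each point of $x$.

If $AND\notin S$, give it one 1-successor labelled by each point outside $x$. Then $O_S$ fails only at $x$ when $S=\emptyset$, and exactly at the subsets of $x$ when $S=\{WO\}$. None of these sets is in $H$.

If $AND\in S$, put $H'=H$ when $WO\in S$, and $H'=\{y\in H:x\le y\}$ otherwise. Members of $H\setminus H'$ satisfy $\Diamond_2\neg q$. If $H'$ is empty, make $e$ false. Otherwise $\bigwedge H'\in H$, and $\bigwedge H'\not\le x$ because $x\notin H$. Make $e$ true and give the root a single 1-successor, labelled by a point of $\bigwedge H'$ outside $x$.

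(b) If $S=\{WO,AND\}$, then $H$ is empty or equals $Up(\{h\})$ for some $h$. In the first case make $e$ false. In the second, make $e$ true and label the 1-successors by the points of $h$. For the other sets $S$, give the root a 0-successor for each $x\notin H$, and attach there the tree from (a). ∎

### Proof for Theorem 2

**Soundness.** At any world, let $A$ and $C$ be the families defined by the antecedent and consequent of $\tau_{\mathsf R}$. The pairs satisfying $\tau_{\mathsf R}$ form the relation

$$\{(b,y): b\in A\text{ implies }y\in C\}.\tag{1}$$

A relation of this form is closed under:

- SI, if $A$ is upward-closed;
- WO, if $C$ is upward-closed;
- AND, if $C$ is closed under binary meets;
- OR, if $b\vee c\in A$ implies $b\in A$ or $c\in A$;
- T, if $C\subseteq A$;
- CT, if $b\wedge y\in A$ whenever $b\in A$ and $y\in C$.

When $SI\in\mathsf R$, the family defined by $I$ is upward-closed and closed under meets. When also $OR\in\mathsf R$, it satisfies the condition for OR. The family defined by $\Box\neg p$ is downward-closed. In every row, these facts and Lemma 2 give the listed condition for each rule of $\mathsf R$. Hence a derivable problem has no countermodel.

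**Completeness.** Let $D=derive_{\mathsf R}(N)$, write $D(b)=\{y:(b,y)\in D\}$, and suppose that $x\notin D(a)$.

If $SI\in\mathsf R$, replace $a$ by a minimal subset with this property. This is harmless because $A$ is upward-closed. If also $OR\in\mathsf R$, minimality implies that $a$ has at most one point.

Put $H=D(a)$, an $S$-closed family. It suffices to interpret the tests at one root so that

$$a\in A,\qquad H\subseteq C,\qquad x\notin C,\qquad D(b)\subseteq H\ \text{ for all }b\in A.$$

The relation (1) then includes $D$ and omits the goal. The tests can be interpreted independently, since they have disjoint symbols and only $I$ uses the label of the root.

By Lemma 2, let $O$ hold on $H$ and fail at $x$. Let $I$ define $\{a\}$ if $SI\notin\mathsf R$, and $Up(\{a\})$ otherwise. For its first two forms, label the 3-successors by the points of $a$ and the 4-successors by the other points. For its third form, make $e'$ true if $a$ is empty. Otherwise make $e'$ false and label the root by the point of $a$. In all cases $D(b)\subseteq H$ whenever $I(b)$ holds. This completes row 1.

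*Row 2.* If $y\in H$, then $x\notin D(a\wedge y)$ by CT. Minimality gives $a\le y$, so $I$ holds on $H$.

*Row 3.* Let $F$ define $Up(H)$ if $SI\in\mathsf R$, and $H$ otherwise. If $F(b)$ holds, then $D(b)\subseteq D(h)$ for some $h\in H$, by SI or because $b=h$. By T, $D(h)\subseteq H$.

*Rows 4 and 5.* Let $\Box\neg p$ define the subsets of $a$, and let $F$ define

$$\{y: a\wedge y=a\wedge z\text{ for some }z\in H\cup\{\Omega\}\}.$$

This family contains $a$, includes $H$, and is closed under meets. It is upward-closed when $WO\in\mathsf R$: if $z$ is a witness for $y\le y'$, then $z\vee y'$ is a witness for $y'$. So Lemma 2 applies. If $F(b)$ holds and $b\le a$, then $b=a$ or $b=a\wedge z$ with $z\in H$. Hence $D(b)\subseteq H$ by CT. In row 5, let $F'$ define $H$. Then $F'(b)$ implies $D(b)\subseteq H$ by T.

**A single modality.** Replace $\Box_j\varphi$ by $\Box(e_j\to\varphi)$, with fresh auxiliary letters $e_j$. A model of the new language gives one of the old, whose $j$-successors are the successors satisfying $e_j$. Conversely, the countermodels above are trees. Merge their relations and make $e_j$ true exactly at the worlds entered by a $j$-edge. ∎

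### Proof for Theorem 3

**Depth zero.** Take $N=\{(\emptyset,\emptyset),(\Omega,\Omega)\}$ and the goal $(a,a)$, where $\emptyset\ne a\ne\Omega$. The relation (1), with $A$ the nonempty sets and $C=\{\Omega\}$, is closed under all six rules. So this problem is not derivable.

At depth zero only the root of a countermodel matters, and all worlds can be given its label. This yields a countermodel to a one-point restriction. But the goal of such a restriction is one of its norms.

**Depth one.** The *profile* of a world consists of its label, its auxiliary truth values and, for each modality, the set of labels paired with auxiliary truth values that occur at its successors. Only the symbols of $\tau,\sigma$ are counted. There are $2^{O(|\Omega|)}$ profiles, and the profile determines the truth of all instances of $\tau$ and $\sigma$.

Let $\Omega=\{0,\dots,n\}$ and $x=\{0\}$. Let $\mathcal E$ consist of the two-element subsets of $\{1,\dots,n\}$. For $P\subseteq\mathcal E$, consider the goal $(\Omega,x)$ and the norms

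$$N_P=\{(\Omega,b):b\in P\}\cup\{(b,x):b\in\mathcal E\setminus P\}.$$

Use (1) with $A=C\cup\{\Omega\}$. For $C=Up(P)$, the relation is closed under SI, WO and T. For $C$ the closure of $P$ under binary meets, it is closed under AND, T and CT. In both cases it includes $N_P$ and omits the goal. So the problem is non-derivable for each set in Theorem 1(b) other than $\{OR,T\}$.

There are $2^{n(n-1)/2}$ choices of $P$. For large $n$, two different sets $P,P'$ have countermodels whose roots have the same profile. Either is then a countermodel for $N_P\cup N_{P'}$. However, this union contains $(\Omega,b)$ and $(b,x)$ for any $b$ in the symmetric difference of $P$ and $P'$. The goal follows by T or CT, a contradiction.

The remaining set $\{OR,T\}$ is dual to $\{AND,T\}$. ∎

## Appendix B

### Proof for Theorem 4

Suppose that $(\tau,\sigma)$ is an embedding of depth $d$, over a DTB-class, of a rule set in $[\{CT\},\{WO,T,CT\}]$. Put $m=4^d+2$. The number $n\ge2$ is chosen in Step 3.

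**Step 1: overlapping copies of the chain.** Let $u$ and $v$ range over sequences indexed by $0,\dots,m+1$, with entries in $\{1,\dots,n\}$, such that

$$u_0=u_1=1,\qquad v_0=v_1=2,\qquad u_m=v_m=u_{m+1}=v_{m+1}=1.$$

For $0\le i\le m$, the triples $\alpha_i(u)=(i,u_i,u_{i+1})$ are the *left nodes* of level $i$, and the triples $\gamma_i(v)=(i,v_i,v_{i+1})$ are the *right nodes*. The letters $\alpha$ and $\gamma$ denote left and right nodes respectively. The three entries of a node $\delta$ are written $|\delta|,\delta^-,\delta^+$. Two relations are used:

- $\delta\lhd\varepsilon$ means that the nodes are on the same side, $|\varepsilon|=|\delta|+1$ and $\varepsilon^-=\delta^+$. A *descendant* is reached by one or more such steps.
- $\alpha\sim\gamma$ means that $|\alpha|=|\gamma|$, and that $\alpha^+=\gamma^+$ implies $\alpha^-=\gamma^-$.

Let $\Omega$ consist of distinct points $o,\ell_0,\dots,\ell_m$, a point $t_\alpha$ for each left node, and points $r_\gamma,r'_\gamma$ for each right node. For nodes of level $i$, define by downward recursion

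$$\begin{aligned}
b_\alpha&=\{t_\alpha,\ell_i\}\cup\{r_\gamma:|\gamma|=i\}\cup\{r'_\gamma:\alpha\sim\gamma\}\cup\bigcup_{\alpha\lhd\alpha'}b_{\alpha'},\\
k_\alpha&=b_\alpha\cup\{o\},\\
c_\gamma&=\{r_\gamma,r'_\gamma\}\cup\{\ell_j:j>i\},\\
h_\gamma&=\{o,r_\gamma,r'_\gamma\}\cup\{\ell_j:j\ne i\}.
\end{aligned}$$

The set $N$ consists of the norms

- $(b_\alpha,k_{\alpha'})$ for $\alpha\lhd\alpha'$;
- $(c_{\gamma'},h_\gamma)$ for $\gamma\lhd\gamma'$;
- $(b_\alpha,h_\gamma)$ for the unique nodes of level $m$.

The goal is $(b_\alpha,h_\gamma)$ for the unique nodes of level $0$.

Each pair $(u,v)$ interprets the letters $b_i,k_i,c_i,h_i$ of the chain as $b_{\alpha_i(u)},k_{\alpha_i(u)},c_{\gamma_i(v)},h_{\gamma_i(v)}$. Call the $2m+1$ norms and the goal of the chain its *slots*. Write $\nu(u,v)$ for the interpretation of a slot $\nu$. Three properties hold.

**(P1)** The norms of the chain are interpreted as members of $N$, and its goal as the goal above.

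**(P2)** For each slot $\nu$, the value $\nu(u,v)$ is a function of at most three entries of $u$, or of at most three entries of $v$.

**(P3)** The equations $E_i$ hold unless $u_i\ne v_i$ and $u_{i+1}=v_{i+1}$.

The first two are immediate. For (P3), note that $b_\alpha\wedge k_{\alpha'}=b_{\alpha'}$ when $\alpha\lhd\alpha'$. Also, $b_\alpha$ contains $\ell_j$ exactly when $j\ge|\alpha|$, so $b_\alpha\wedge h_\gamma=c_\gamma$ when $\alpha\sim\gamma$.

**Step 2: the problem is not derivable by WO, T and CT.** The sets $b_\alpha,c_\gamma$ are pairwise distinct. Put $H(c_\gamma)=\{h_{\gamma'}:\gamma'\lhd\gamma\}$. For $\alpha$ of level $i$, let $H(b_\alpha)$ consist of the sets $k_{\alpha'}$ for descendants $\alpha'$ of $\alpha$, together with the sets $h_\gamma$ such that

$$|\gamma|>i,\qquad\text{or}\quad |\gamma|=i\text{ and }\gamma^+=\alpha^+,\qquad\text{or}\quad |\gamma|=i-1\text{ and }\gamma^+=\alpha^-.$$

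By this definition, $H(b_{\alpha'})\subseteq H(b_\alpha)$ whenever $\alpha\lhd\alpha'$.

Let $D$ consist of the pairs $(b,y)$ where $b$ is some $b_\alpha$ or $c_\gamma$, and $y\in Up(H(b))$. It includes $N$ and is closed under WO. The rule T never applies, because $o$ belongs to every head and to no body.

The goal $(b_\alpha,h_\gamma)$ is not in $D$. Its head includes no set $k_{\alpha'}$ and no other set $h_{\gamma'}$. Moreover, $h_\gamma\notin H(b_\alpha)$, since $\gamma^+=2$ and $\alpha^+=1$.

For CT, let $(b,y),(b',y')\in D$ with $b'=b\wedge y$. Choose $h\in H(b)$ with $h\le y$, so that $b\wedge h\le b'\le b$. It suffices to show that $H(b')\subseteq H(b)$. There are three cases.

- If $b=c_\gamma$, then $b'=b$, because no other body is included in $c_\gamma$.
- If $b=b_\alpha$ and $b'=b_{\alpha'}$, then $t_{\alpha'}\in b_\alpha$. So $\alpha'$ is $\alpha$ or a descendant of it, and the inclusion holds.
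- Suppose that $b=b_\alpha$ and $b'=c_\gamma$, and put $i=|\alpha|$. Since $r_\gamma\in b_\alpha$, we have $|\gamma|\ge i$, and hence $\ell_i\notin c_\gamma$. The head $h$ is not some $k_{\alpha'}$, as that would put $t_{\alpha'}$ in $c_\gamma$. So $h=h_{\gamma'}$ for some $\gamma'$. Since $\ell_i\in b_\alpha\setminus c_\gamma$, we have $\ell_i\notin h$, so $|\gamma'|=i$. Then $r_{\gamma'}\in b\wedge h\le c_\gamma$, which gives $\gamma'=\gamma$.

  Now $h_\gamma\in H(b_\alpha)$ gives $\gamma^+=\alpha^+$, while $r'_\gamma\in c_\gamma\le b_\alpha$ gives $\alpha\sim\gamma$. Hence $\gamma^-=\alpha^-$, and so $H(c_\gamma)\subseteq H(b_\alpha)$.

Thus the problem is non-derivable for every $n\ge2$.

**Step 3: homogeneous boxes.** Write $\tau,\sigma$ using Boolean connectives and diamonds. Let $\Phi$ consist of their subformulas together with $p$ and $q$. A *colour* is a set of pairs $(\nu,\varphi)$, where $\nu$ is a slot and $\varphi\in\Phi$. The number $\kappa$ of colours does not depend on $n$.

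The following case of the product Ramsey theorem [14] is used:

> For all $r,\kappa,s$ there is $s'\ge s$ such that every colouring with $\kappa$ colours of a product of $r$ sets, each of size at least $s'$, is constant on a product of subsets of size $s$.

Put $n_0=2$, and let $n_{k+1}$ be such a number $s'$ for $r=4^k$ and $s=n_k$. Choose $n=n_{d+1}$. By Step 2 and Lemma 1, the problem has a countermodel $\mathcal M$, with root $w_0$.

The *colour of $(u,v)$ at a world $w$* is the set of pairs $(\nu,\varphi)$ such that $\varphi$ is true at $w$ when $p,q$ are read as the body and head of $\nu(u,v)$.

A *box of rank $k$*, for $0\le k\le d$, is specified by:

- an interval $J\subseteq\{2,\dots,m-1\}$ with $4^k$ elements;
- sets $S_i\subseteq\{1,\dots,n\}$ of size at least $n_k$, for $i\in J$;
- fixed values of $u_i,v_i$ for $i\notin J$, which are different to the left of $J$ and equal to the right of $J$.

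The box consists of all $(u,v)$ with these fixed values and with $u_i,v_i\in S_i$ for $i\in J$. It is *wide* if all the $S_i$ have size at least $n_{k+1}$.

*Claim 1. For every world $w$, each wide box contains a box of the same rank on which the colour at $w$ is constant.*

Call $(u,v)$ *diagonal* if $u_i=v_i$ for all $i\in J$. The diagonal pairs of the box correspond to $\prod_{i\in J}S_i$. Shrink the sets $S_i$ to size $n_k$ so that all diagonal pairs have the same colour at $w$. For any $(u,v)$ in the smaller box, that box contains diagonal pairs $(u,v')$ and $(u',v)$. By (P2), each slot has the same value under $(u,v)$ as under one of these two pairs. So $(u,v)$ also has the common colour.

*Claim 2. For every slot $\nu$, each box of rank $k+1$ contains a wide box of rank $k$ on which $\nu(u,v)$ is constant.*

Divide $J$ into four intervals of equal size. By (P2), $\nu$ depends on no entry in one of them, say $J'$. For $i\in J\setminus J'$, fix $u_i,v_i\in S_i$, choosing different values to the left of $J'$ and equal values to its right. Leave $S_i$ unchanged for $i\in J'$.

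**Step 4: a countermodel to the chain.** A *position* is a pair $(w,B)$, where $w$ is a world of $\mathcal M$ and $B$ is a box on which the colour at $w$ is constant. The position has this colour and the rank of $B$. The positions are the worlds of a new model $\mathcal M'$.

The auxiliary letters have the same values at $(w,B)$ as at $w$. The label of $(w,B)$ makes a letter of the chain true if its interpretation under $(u,v)\in B$ contains $\lambda(w)$. This does not depend on $(u,v)$, since every letter occurs in a slot and $p,q\in\Phi$.

This label satisfies every $E_i$. Indeed, $B$ contains a pair that is equal throughout $J$. By (P3), this pair shows that $E_i$ holds for $i\ne\min J-1$. The box also contains a pair that differs throughout $J$, which shows that $E_i$ holds for $i\ne\max J$. The two exceptions are different, so the label is a point of the chain.

Let $(w',B')$ be a $j$-successor of $(w,B)$ if

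- $w'$ is a $j$-successor of $w$;
- $B\cap B'\ne\emptyset$; and
- the two ranks differ by at most one.

Reflexivity and symmetry are inherited from $\mathcal M$. If relation $j$ is required to be serial, Claims 2 and 1 provide a $j$-successor for every position of positive rank. Add a $j$-loop at each position of rank zero that has none. The frame of $\mathcal M'$ then belongs to the given DTB-class.

*Claim 3. Let $(w,B)$ have rank $k$, and let $\varphi\in\Phi$ have depth at most $k$. For every slot $\nu$, the formula $\varphi(\nu)$ is true at $(w,B)$ if and only if $(\nu,\varphi)$ belongs to the colour of $(w,B)$.*

The proof is by induction on $\varphi$. Letters and Boolean connectives are immediate. Let $\varphi=\Diamond_j\psi$, so that $k\ge1$.

Suppose that $\psi(\nu)$ is true at a $j$-successor $(w',B')$. Its rank is at least $k-1$, so $(\nu,\psi)$ belongs to its colour. Choose $(u,v)\in B\cap B'$. Then $\psi(\nu(u,v))$ is true at $w'$, and $\varphi(\nu(u,v))$ is true at $w$. Hence $(\nu,\varphi)$ belongs to the colour of $(w,B)$.

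Conversely, suppose that $(\nu,\varphi)$ belongs to that colour. Claim 2 gives a wide box $B_1\subseteq B$ of rank $k-1$ on which $\nu$ has a constant value $(b,y)$. Choose a $j$-successor $w'$ of $w$ at which $\psi(b,y)$ is true. Claim 1 gives a position $(w',B')$ of rank $k-1$ with $B'\subseteq B_1$. It is a $j$-successor of $(w,B)$, and its colour contains $(\nu,\psi)$. By induction, $\psi(\nu)$ is true there. This proves Claim 3.

The set of all pairs $(u,v)$ is a wide box of rank $d$. By Claim 1, there is a position $(w_0,B)$ of rank $d$. By (P1) and Claim 3, it is the root of a countermodel to the chain. The chain is derivable by CT, which contradicts Lemma 1. ∎

## Appendix C

### Proof for Lemma 3

Take a countermodel with root $w_0$, and write $\tau,\sigma$ using diamonds. Let $\Psi$ consist of the formulas $\Diamond_j\top$ and the instances of the subformulas of $\tau,\sigma$ at the norms and the goal. Then $|\Psi|=O(|N|+1)$.

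Put $U_0=\{w_0\}$. Obtain $U_{k+1}$ from $U_k$ by adding one witnessing successor for each $w\in U_k$ and each diamond formula of $\Psi$ true at $w$. Restrict the model to $U_d$. For each serial relation, add loops at the worlds that have lost all their successors. These worlds lie in no $U_k$ with $k<d$, and the resulting frame is in the given class.

By induction, formulas of $\Psi$ of depth at most $k$ keep their truth values on $U_{d-k}$. The new model is therefore a countermodel to the restriction of the problem to $\lambda(U_d)$. This restriction is non-derivable and has at most $(|\Psi|+1)^d$ points. ∎

### Proof for Theorem 5

There are $2n$ *literals* $l=(i,c)$, where $1\le i\le n$ and $c\in\{0,1\}$. The *index* of $l$ is $|l|=i$, and its *opposite* is $\bar l=(i,1-c)$. Let $Q$ consist of the $2^n$ sets containing exactly one literal of each index.

Each problem below has the members of $Q$ among its points. It is shown to be non-derivable, and to become derivable when any one $s\in Q$ is deleted. Every non-derivable restriction must then retain all of $Q$. The last assertion of the theorem follows from Lemma 3.

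The second and third problems use further points $t_l,g_l,m_i$ and the sets

$$B_l=\{t_l\}\cup\{s\in Q:l\notin s\},\qquad Z_l=\{g_l,m_{|l|}\}.$$

For a set $L$ of literals, $B_L$ and $Z_L$ denote the corresponding unions. Note that

$$Q\setminus B_L=\{s\in Q:L\subseteq s\}.\tag{2}$$

#### Rule sets with AND, OR and T, with SI or WO, and without CT

By duality, assume that SI is present. Let $\Omega=Q\cup\{r,z\}$ and $x=\Omega\setminus\{z\}$. Let $\pi$ permute $Q$ in a single cycle. The goal is $(Q,x)$. The norms are $(\{r,z\},x)$ and, for each literal $l$,

$$\big(\{s\in Q:l\in\pi(s)\},\ \{s\in Q:l\in s\}\cup\{r,z\}\big).$$

*Non-derivability.* Put $f(s)=\{\pi(s),r,z\}$ for $s\in Q$, and $f(r)=f(z)=x$. Extend $f$ to sets by taking unions. The relation $\{(b,y):f(b)\le y\}$ includes the norms, omits the goal, and is closed under SI, WO, AND and OR.

It is also closed under T, because $f(b)\le f(f(b))$ for every $b$. This inclusion follows from $f(f(s))=\Omega$ for $s\in Q$, and from $r\in f(r)=f(z)$.

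*Deleting $s_0$.* For each remaining $s\in Q$, SI and AND give $(\{s\},\{\pi(s),r,z\}\setminus\{s_0\})$. If $\pi(s)=s_0$, then T gives $(\{s\},x)$. Otherwise, once $(\{\pi(s)\},x)$ is derived, OR and T give $(\{s\},x)$. Moving backwards around the cycle derives all these pairs, and OR gives the goal.

#### The rule sets $\{AND,OR\}$ and $\{AND,OR,T\}$

The points are the members of $Q$, all $t_l$ and $g_l$, the points $m_1,\dots,m_n$, and two points $*$ and $o$. Put

$$J=\{*\}\cup\{t_l:l\text{ a literal}\},\qquad a=J\cup Q,$$
$$M=\{m_1,\dots,m_n\},\qquad G=\{g_l:l\text{ a literal}\}.$$

Write $\langle b,z\rangle$ for $(b,\neg z)$. In this notation, AND and OR take the union in one component when the other components agree. The goal is $\langle a,M\cup G\rangle$. The norms are

$$\langle B_l,Z_k\rangle\ \ (k\ne\bar l),\qquad \langle J,M\cup Z_k\rangle\ \ (\text{all }k),\qquad \langle a,G\rangle.$$

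*Non-derivability.* Let $L,K$ range over sets of literals such that $K\ne\emptyset$ and no member of $L$ is opposite to a member of $K$. Let $D$ consist of $\langle a,G\rangle$ and the pairs

1. $\langle B_L,Z_K\rangle$;
2. $\langle J\cup B_L,M\cup Z_K\rangle$, where $L=\emptyset$ or $M\subseteq Z_K$.

In type 2, $L$ contains no opposite literals: if $L$ is nonempty, $K$ has a literal of every index. By (2), the first component then differs from $a$ and determines $L$. In type 1, the first component omits $*$ and determines $L$ through the points $t_l$. In both types, the second component meets $M$ and determines $K$ through the points $g_l$.

Thus $D$ includes the norms and omits the goal, and $\langle a,G\rangle$ shares no component with another pair of $D$.

Among the other pairs, the premises of AND have the same type and the same $L$. Their conclusion has that type, with the union of the two sets $K$. The premises of OR have the same $K$, and their conclusion uses the union of the two sets $L$. If their types agree, the conclusion has that type. If they differ, then $Z_K=M\cup Z_K$, so the conclusion has type 2.

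Finally, T never applies, since $o$ belongs to every head and to no body.

*Deleting $s$.* Since $M\subseteq Z_s$, AND gives $\langle J,Z_s\rangle$. It also gives $\langle B_l,Z_s\rangle$ for each $l\in s$. By (2), OR gives $\langle a,Z_s\rangle$ in the restriction. Applying AND with $\langle a,G\rangle$ gives the goal.

#### Rule sets with OR and CT, and without SI

The points are the members of $Q$, all $t_l$ and $g_l$, the points $m_1,\dots,m_{n+1}$, and three points $*,z,o$. Put $x=\Omega\setminus\{z\}$. The bodies are the sets $B_l$ and

$$M_l=\{g_l\}\cup\{m_i:|l|\le i\le n+1\},\qquad J=\{*\}\cup\{g_l:l\text{ a literal}\},\qquad E=Q\cup\{m_{n+1}\}.$$

The goal is $(a,x)$, where $a$ is the union of all bodies. The norms are

$$(J,x),\quad(E,x),\quad(B_l,x),\quad(B_l,\neg Z_k)\ \ (k\ne\bar l),\quad(M_l,\neg Z_k)\ \ (|k|\le|l|).$$

*Non-derivability.* Let $b$ be a union of bodies. It is *plain* if it is a union of sets of the forms $B_l$ and $M_l$. An index is *double* in $b$ if $t_l\in b$ for both literals $l$ of that index. The set $b$ is *blocked at $i$*, where $i\le n$, if $m_i\in b$ and no index below $i$ is double in $b$.

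The points *removable* for $b$ are exactly the following:

- $z$, if $b$ is blocked at no index;
- $g_l$, if $b$ is plain and $t_{\bar l}\notin b$;
- $m_i$ with $i\le n$, if $b$ is plain, and either $m_i\notin b$ or $b$ contains some $g_l$ with $|l|=i$.

Let $D$ consist of the pairs $(b,y)$ such that $b$ is a union of bodies and every point outside $y$ is removable for $b$. Each norm belongs to $D$. The goal does not, because $a$ is blocked at 1.

Closure under WO and AND is immediate, and $o$ prevents any application of T. For OR, a point removable for two sets is removable for their union. In the case of $z$, this holds because if the union is blocked at $i$, so is a part containing $m_i$.

For CT, let $(b,y),(b',y')\in D$ with $b'=b\wedge y$. It suffices to show that each point removable for $b'$ is removable for $b$. If $b$ is not plain, then $b'=b$. So assume that $b$ is plain.

The sets $b,b'$ contain the same points $t_l$, which settles the case of $g_l$. If $m_i$ with $i\le n$ is not removable for $b$, then it lies in $b'$, and $b'$ contains no $g_l$ of index $i$. So it is not removable for $b'$ either.

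For $z$, suppose that $b$ is blocked, and take the largest index $i$ at which it is blocked. It is enough to show that $m_i\in b'$, since $b'$ is then blocked at $i$.

Suppose that $m_i\notin b'$. Then $m_i$ is removable for $b$, so $g_l\in b$ for some $l$ of index $i$. As $b$ is plain, $M_l\subseteq b$. The only bodies containing $g_l$ are $J$ and $M_l$, and neither is included in $b'$. Hence $g_l\notin b'$, so $g_l$ is removable for $b$ and $t_{\bar l}\notin b$. Thus $i$ is not double in $b$. There are two cases.

- If $i<n$, then $m_{i+1}\in M_l\subseteq b$. So $b$ is blocked at $i+1$, contrary to the choice of $i$.
- If $i=n$, no index is double in the plain set $b$. By (2), $Q\not\subseteq b$. The point $m_{n+1}$ is in $b$ and is not removable, so it is in $b'$. Every body containing it either includes $Q$ or contains $m_n$. None of these bodies is included in $b'$, a contradiction.

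Hence $D$ is closed under WO, AND, OR, T and CT.

*Deleting $s$.* Write $s=\{l_1,\dots,l_n\}$ with $|l_i|=i$. In the restriction, put

$$a_i=B_s\cup M_{l_i}\cup\dots\cup M_{l_n}\quad(i\le n),\qquad a_{n+1}=B_s\cup E.$$

OR gives $(a_i,\neg Z_{l_i})$ for $i\le n$, and also $(a_{n+1},x)$. Moreover, $a_i\wedge\neg Z_{l_i}=a_{i+1}$. For $i=n$, this uses (2) and the deletion of $s$. Repeated application of CT gives $(a_1,x)$. Applying OR with $(J,x)$ and all $(B_l,x)$ gives the goal. ∎

### Proof for Theorem 6

(a) Put

$$\tau=\sigma=\Diamond_0(\Box_1p\wedge\Box_2\neg p\wedge\Box_3q\wedge\Box_4\neg q).$$

Let $\mathcal F$ consist of the frames on which the pairs satisfying $\tau$ form an $\mathsf R$-closed relation, at every world and under every labelling by a finite set. Soundness holds by this choice.

Given a non-derivable problem, let $D=derive_{\mathsf R}(N)$. Take a root, one 0-successor for each $(b,y)\in D$, and the points of $\Omega$ as further worlds. The 1-, 2-, 3- and 4-successors of $(b,y)$ are the points of $b,\neg b,y,\neg y$ respectively.

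Under any labelling $\lambda$, the formula $\tau(b',y')$ holds at the root exactly when

$$\big(\Omega\cap\lambda^{-1}(b'),\ \Omega\cap\lambda^{-1}(y')\big)\in D.$$

These pairs form the preimage of $D$ under a homomorphism, which is $\mathsf R$-closed. At the other worlds no pair satisfies $\tau$. So the frame is in $\mathcal F$, and labelling each point by itself gives a countermodel.

(b) Let relation 0 be reflexive and transitive. Put

$$\mathit{Exact}(p)=\Box_2p\wedge\Box_3\neg p\wedge\Box_1\Box_2p,$$
$$\mathit{Out}(q)=\Diamond_1(\Box_2q\wedge\Box_3q),\qquad \mathit{Next}(p)=\Box_3\neg p\wedge\Diamond_1\Box_2p,$$
$$\tau=\sigma=\Box_0\big(\mathit{Next}(p)\to\Diamond_0\mathit{Exact}(p)\big)\wedge\Box_0\big(\Diamond_0\mathit{Exact}(p)\to\mathit{Out}(q)\big).$$

**Soundness.** WO holds because $\mathit{Out}$ is monotone. For CT, note that $\mathit{Exact}(a)\wedge\mathit{Out}(x)$ implies $\mathit{Next}(a\wedge x)$.

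Suppose that $\tau(a,x)$ and $\tau(a\wedge x,y)$ hold at $w_0$. The first conjunct of $\tau(a,y)$ is that of $\tau(a,x)$. For the second, let $w$ be a 0-successor of $w_0$, and let $\mathit{Exact}(a)$ hold at a 0-successor $w'$ of $w$. By reflexivity and transitivity, $\tau(a,x)$ gives $\mathit{Out}(x)$ at $w'$. So $\mathit{Next}(a\wedge x)$ holds there, and $\tau(a\wedge x,y)$ gives $\Diamond_0\mathit{Exact}(a\wedge x)$ at $w'$. By transitivity this also holds at $w$, so $\mathit{Out}(y)$ holds at $w$.

**Completeness.** Let $D=derive^{CT}_{II}(N)$ and $x\notin D(a)$. The worlds are the subsets of $\Omega$, the pairs in $D$, and the points of $\Omega$, regarded as three disjoint sorts. Each point is labelled by itself, and the other labels are arbitrary.

For a subset $b$, the successors are as follows:

- its 0-successors are the subsets $c$ with $D(c)\subseteq D(b)$;
- its 1-successors are the pairs $(b,y)\in D$;
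- its 2-successors are the points of $b$, and its 3-successors are the points of $\neg b$.

The 2- and 3-successors of $(b,y)$ are the points of $b\wedge y$ and of $y$ respectively. Pairs and points have only themselves as 0-successors.

At a subset $b$, the formula $\mathit{Exact}(c)$ says that $c=b$, and $\mathit{Out}(y)$ says that $y\in D(b)$. The formula $\mathit{Next}(c)$ says that $b\wedge y\le c\le b$ for some $y\in D(b)$. In that case $c=b\wedge(y\vee c)$, so $D(c)\subseteq D(b)$ by WO and CT.

Hence $\tau$ holds at the world $a$ for every pair in $D$. It fails there for $(a,x)$, since $\mathit{Exact}(a)$ is true and $\mathit{Out}(x)$ is false. ∎
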